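# RIGIDITY OF CONVEX POLYTOPES ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope is a compact geodesically convex set with finitely many extreme points. In a small Riemannian ball or a Hadamard manifold of dimension at least three, we prove that polytopes approximate all convex bodies if and only if the curvature is constant. If the curvature is constant on no open set, the bodies that can be approximated are nowhere dense. Then, we prove that a polytope in a symmetric Hadamard manifold lies in a flat whenever some affine function has a unique global maximizer on it. Consequently, finitely many positive definite matrices, one of which has strictly largest determinant, have a closed geodesic convex hull if and only if one congruence diagonalizes them all.

*Key words and phrases.* Riemannian manifolds, convex maximization, normal cone, extreme point, symmetric space.

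## 1. INTRODUCTION

Maximizing a convex function over a convex set is a basic problem of global optimization. On linear spaces it is studied with two tools. One consists of optimality conditions expressed by normal cones; see [8]. The other is the polytope: a convex function attains its maximum at a vertex, and every compact convex set is a limit of polytopes. Vertex enumeration and outer approximation rest on these facts; see [9].

Hosseini [10] carried the first tool to Riemannian manifolds, with the positive definite matrices as an example. It is natural to ask what becomes of the second. We give the word *polytope* a wide meaning: a compact convex set with finitely many extreme points, with no assumption on its faces. The convex hull of a finite set is a polytope whenever it is compact.

Berger [3, Note 6.1.3.1] expected such hulls to be noncompact in most manifolds. Lytchak and Petrunin [11] proved that, for a generic metric in dimension at least three, extreme points are dense in the boundary of every convex body. Qiu [13] constructed analytic metrics in dimensions at least five for which all boundary points of convex bodies are extreme. These arguments exclude convex hypersurfaces ruled by geodesics. They therefore do not apply to the positive definite matrices, where such hypersurfaces exist. In complete flat manifolds, Vorobeva and Lebedeva [14] found a global obstruction to polyhedral approximation, namely infinite holonomy. A curvature obstruction of a similar spirit to ours, for approximating metrics rather than sets, appears in [12].

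This paper has two main results. First, we settle the approximation problem in small balls and Hadamard manifolds of dimension at least three, for every smooth metric. If a convex body is a limit of polytopes, then

$$\sum_{i=1}^{n-1}\frac1{\kappa_i}\,R(\nu,e_i)e_i\in\mathbb R\nu \tag{1}$$

wherever its boundary is smooth, with normal $\nu$, principal directions $e_i$ and principal curvatures $\kappa_i>0$. It follows that polytopes approximate all convex bodies only in constant curvature. For an analytic metric of nonconstant curvature, the bodies they approximate are nowhere dense.

Second, we treat individual polytopes, of any size and with any number of extreme points. In a symmetric Hadamard manifold, a polytope lies in a flat as soon as the maximizers of some affine function on it do. For positive definite matrices, this decides whether the convex hull is closed for every finite set whose largest or smallest determinant occurs only once. We do not classify polytopes in spaces without nonconstant affine functions.

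Both proofs start from the key lemma of [11], written as a property of normal cones. The first combines it with the weak continuity of minors. The second minimizes the residual of the optimality condition outside the flat faces.

## 2. PRELIMINARIES

Let $M$ be a connected complete smooth Riemannian manifold of dimension $n$. We write $d_S$ for the distance from a set $S$. We put $R_v\xi=R(\xi,v)v$, with the sign for which Jacobi fields satisfy $J''+R_{\gamma'}J=0$. Limits of compact sets are taken in the Hausdorff distance.

**Definition 2.1** (Convex domain)**.** *An open set $U\subset M$ is a convex domain if any $x,y\in U$ are joined by exactly one geodesic in $U$, this geodesic is minimizing, its initial velocity $\exp_x^{-1}y$ is smooth in $(x,y)$, and $U$ carries a smooth function with positive definite Hessian.*

Small balls and Hadamard manifolds are convex domains. All sets below lie in a convex domain, and convexity refers to its geodesics.

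**Definition 2.2** (Polytope)**.** *Let $C$ be nonempty, compact and convex. A segment through $x$ is a nonconstant geodesic segment in $C$ having $x$ as an inner point. If there is none, $x$ is extreme. The set $C$ is a polytope if it has finitely many extreme points, and a convex body if it has interior points. A face of $C$ is a nonempty closed convex subset which contains every segment through any of its points.*

The normal cone at $x\in C$ is

$$N_C(x)=\{\xi\in T_xM:\ \langle\xi,\exp_x^{-1}y\rangle\le0\ \text{ for all }y\in C\}.$$

We call $(x,\xi)$ a *normal* if $\xi\in N_C(x)$. Limits of normals are normals, also when the sets vary and converge. If a smooth function attains its maximum over $C$ at $x$, its gradient at $x$ belongs to $N_C(x)$.

Lytchak and Petrunin [11, Key Lemma 2.1] proved that the tangent cones of $C$, and hence its normal cones, are parallel along the interior of every geodesic segment in $C$. The following is essentially a dual form of their lemma.

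**Lemma 2.3.** *Let $C$ be compact and convex.*

*(a) If $\xi\in N_C(x)$, $y\in C$ and $\xi\perp\exp_x^{-1}y$, then the parallel translates of $\xi$ along the geodesic from $x$ to $y$ are normal to $C$.*

*(b) If $v$ is the velocity at $x$ of a segment through $x$, then $v\perp N_C(x)$, and $e^{tR_v}N_C(x)\subset N_C(x)$ for all $t\ge0$.*

*Proof.* (a) Let $\gamma:[0,1]\to C$ be the geodesic. The function $f=\langle\xi,\exp_x^{-1}(\cdot)\rangle$ attains its maximum over $C$ at every $\gamma(s)$. Translate the normal vector $\operatorname{grad}f(\gamma(s))$ to a fixed inner point of $\gamma$, and let $s\downarrow0$. This proves the claim at inner points, and the claim at $y$ follows by continuity.

(b) Orthogonality is immediate. Let $\gamma(s)=\exp_x(sv)$, and let $m$ denote the midpoint map. For small $s$, the map

$$\Theta_s(y)=m\big(m(y,\gamma(2s)),\,m(y,\gamma(-2s))\big)$$

sends $C$ into itself and fixes $x$. Hence the adjoint of $D\Theta_s(x)$ preserves $N_C(x)$. In a parallel frame along $\gamma$, Jacobi fields satisfy

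$$J(a)=\Big(I+\frac{s^2}2R_v\Big)\frac{J(a-s)+J(a+s)}2+O(s^3),\qquad |a|\le s,$$

uniformly for bounded $J(a\pm s)$. Therefore $2D\Theta_s(x)=I+s^2R_v+O(s^3)$. Raise the adjoint of this operator to the power $\lfloor t/s^2\rfloor$, and let $s\downarrow0$. □

A *flat* is a complete, connected, totally geodesic submanifold of curvature zero; points and geodesics are included. A set is called flat if it lies in a flat.

**Lemma 2.4.** *Let $D$ be a nonempty compact convex subset of a Hadamard manifold.*

*(a) A closed convex set $F$ containing the extreme points of $D$ contains $D$. In particular, a polytope has finitely many faces, and they are polytopes.*

*(b) If finitely many flats cover $D$, one of them contains $D$.*

*Proof.* (a) Every maximizer of a strictly convex function on $D$ is extreme. If $D\not\subset F$, the maximizers of $d_F+\varepsilon d(o,\cdot)^2$ lie outside $F$ for a fixed point $o$ and small $\varepsilon>0$. For the last assertion, the extreme points of a face are extreme in the polytope, and they determine the face.

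(b) By Baire's theorem, one of the flats contains a relative neighborhood of some $x\in D$. It then contains every geodesic in $D$ starting at $x$. □

Next, fix normal coordinates at a point $p$. We write $q\cdot x$ and $|x|$ for the Euclidean product and norm in these coordinates. Let $L>0$. Since the Christoffel symbols vanish at $p$, every sufficiently small closed ball $B$ about $p$ is convex and has the following property. For all geodesics $\gamma$ in $B$ and all $|q|<L$, the function $\psi_q=\frac12|\gamma-q|^2$ satisfies

$$\tfrac12|\dot\gamma|^2\le\psi_q''\le\tfrac32|\dot\gamma|^2. \tag{2}$$

**Lemma 2.5.** *Let $D\subset B$ be nonempty, compact and geodesically convex. Every $q$ with $|q|<L$ has a unique Euclidean nearest point $P(q)\in D$, and $P$ is $2$-Lipschitz. Wherever $H=DP(q)$ exists, it is symmetric and positive semidefinite. If in addition a segment through $P(q)$ has velocity $v$ there, with $|v|=1$, then*

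$$H\ge\tfrac12vv^{T}. \tag{3}$$

*Proof.* Let $x,x'$ be nearest points for $q,q'$, and let $\gamma:[0,1]\to D$ be the geodesic from $x$ to $x'$. Then $\psi_q'(0)\ge0\ge\psi_{q'}'(1)$. Taylor's formula and (2) give

$$(q-q')\cdot(x-x')=\psi_q(1)-\psi_q(0)+\psi_{q'}(0)-\psi_{q'}(1)\ge\tfrac12\int_0^1|\dot\gamma|^2\ge\tfrac12|x-x'|^2.$$

This proves uniqueness and the Lipschitz bound. Thus $P$ is the gradient of Asplund's convex function [2],

$$\varphi(q)=\max_{x\in D}\big(q\cdot x-\tfrac12|x|^2\big),$$

and $H$ is symmetric and positive semidefinite.

Now let $\gamma$ be a segment through $\gamma(0)=P(q)$ with $\dot\gamma(0)=v$. By (2), $\psi_q(t)-\psi_q(0)\le t^2$ for small $t$, so that

$$\varphi(q+z)\ge\varphi(q)+z\cdot P(q)+t\,z\cdot v-t^2+O(|z|t^2).$$

Taking $t=\frac12z\cdot v$ and comparing second order terms gives (3). □

Finally, we recall some facts on symmetric Hadamard manifolds; see [6, 7]. They are analytic, $R$ is parallel, and $R_v\le0$. Two vectors $v,\xi$ *commute* if $R_v\xi=0$. This is equivalent to $\langle R_v\xi,\xi\rangle=0$, and so to $R_\xi v=0$.

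**(S1)** A subspace is the tangent space of a flat if and only if its vectors commute pairwise. Parallel transport of $TM$ within a flat does not depend on the path.

**(S2)** If $A$ is a flat through $x$, there are an orthogonal decomposition $T_xM=\bigoplus_jV_j$ and linear forms $\alpha_j$ on $T_xA$ such that $R_a=-\alpha_j(a)^2I$ on $V_j$ for all $a\in T_xA$.

**(S3)** Let $0\ne\xi\in T_xM$. The vectors that commute with $\xi$ and are orthogonal to it form the tangent space of a complete totally geodesic submanifold $Z(x,\xi)$, which is again a symmetric Hadamard manifold. The vector $\xi$ extends to a parallel field along it, and $Z(y,\xi(y))=Z(x,\xi)$ for $y\in Z(x,\xi)$.

## 3. MAIN RESULTS

We begin with the equation satisfied by limits of polytopes. It holds for a wider class of approximating sets.

**Theorem 3.1** (**Necessary condition for approximation by polytopes**)**.** *Let $C_k\to C$ be compact convex subsets of a convex domain. Assume that the extreme points of each $C_k$ form a set of one-dimensional Hausdorff measure zero. If $C$ is a smooth domain near $p\in\partial C$, with positive principal curvatures at $p$, then (1) holds at $p$.*

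*Proof.* Use normal coordinates at $p$, and let $\nu$ be the outer unit normal there. Fix $w\perp\nu$, and define a symmetric matrix $Q$ by $v^TQv=\langle R_v\nu,w\rangle$ for $v\in T_pM$. We must show that $\sum_i\kappa_i^{-1}e_i^TQe_i=0$.

Fix $\Lambda>1$, and choose a ball $B$ of radius less than one satisfying (2) with $L=\Lambda+1$. Put $D=C\cap B$ and $D_k=C_k\cap B$. Since $C\cap\operatorname{int}B$ is dense in $D$, we have $D_k\to D$. The corresponding maps of Lemma 2.5 therefore satisfy $P_k\to P$ locally uniformly. Denote their derivatives by $H_k$ and $H$.

We have $P(\Lambda\nu)=p$. The Euclidean and Riemannian principal curvatures agree at $p$. By the inverse function theorem for the Euclidean normal map of $\partial C$, the map $P$ is smooth near $\Lambda\nu$, and

$$H(\Lambda\nu)=\sum_i\frac{e_ie_i^T}{1+\Lambda\kappa_i}. \tag{4}$$

We claim that there is a ball $\Omega$ about $\Lambda\nu$ with the following property. For large $k$ and all $q\in\Omega$, the point $P_k(q)$ lies in $\operatorname{int}B$, and the Euclidean unit velocity $v$ of every segment through it satisfies

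$$|v^TQv|\le\Lambda^{-1/2}. \tag{5}$$

The first assertion follows from uniform convergence. If the second fails, then along a subsequence there are $q_k\to\Lambda\nu$ and velocities $v_k\to v$ violating (5). The vector representing the covector $q_k-P_k(q_k)$ is normal to $D_k$ at $P_k(q_k)$, and tends to $\Lambda\nu$. Passing to the limit in Lemma 2.3(b), we get

$$e^{tR_v}\nu\in N_D(p)=\mathbb R_+\nu\qquad\text{for all }t\ge0.$$

Hence $R_v\nu\in\mathbb R\nu$ and $v^TQv=0$, a contradiction.

Let $\sigma_1$ denote the trace, and $\sigma_2$ the sum of the principal $2\times2$ minors. We next show that, for large $k$ and almost everywhere in $\Omega$,

$$|\operatorname{tr}(QH_k)|\le c\big(\Lambda^{-1/2}\sigma_1(H_k)+\Lambda^{1/2}\sigma_2(H_k)\big), \tag{6}$$

where $c$ depends only on $Q$ and $n$.

By the coarea formula, the gradient of a real Lipschitz function vanishes almost everywhere on the preimage of a null set. Applying this to the coordinates of $P_k$, we find that $H_k=0$ at almost every $q$ for which $P_k(q)$ is extreme.

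At the other points of differentiability, (3) gives $H_k=H'+\frac12vv^T$ with $H'\ge0$ and $v$ as in (5). Put $b=\sigma_1(H_k)-v^TH_kv$. Then

$$\sigma_2(H_k)=\sigma_2(H')+\tfrac12b\ge\tfrac12b.$$

In an orthonormal basis starting with $v$, every entry of $H_k$ except the first diagonal entry has absolute value at most

$$\sqrt{\sigma_1(H_k)\,b}\le\sqrt{2\sigma_1(H_k)\sigma_2(H_k)}.$$

Together with (5) and the inequality of arithmetic and geometric means, this proves (6).

If uniformly Lipschitz maps converge uniformly, all minors of their derivatives converge weakly* in $L^\infty$; see [5, Theorem 8.20]. Therefore (6) holds for $H$ almost everywhere in $\Omega$, and by continuity at $\Lambda\nu$. By (4),

$$\sum_i\frac{e_i^TQe_i}{1+\Lambda\kappa_i}=O(\Lambda^{-3/2}).$$

Multiplying by $\Lambda$ and letting $\Lambda\to\infty$ completes the proof. □

**Theorem 3.2** (**Necessary and sufficient condition for density of polytopes**)**.** *Let $U$ be a convex domain of dimension $n\ge3$.*

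*(a) Every convex body in $U$ is a limit of polytopes if and only if $U$ has constant sectional curvature.*

*(b) If the curvature is constant on no nonempty open subset of $U$, then the bodies which are limits of polytopes are nowhere dense in the space of convex bodies in $U$. This applies to every analytic metric of nonconstant curvature.*

*Proof.* If the curvature is constant, $U$ develops onto a convex subset of a Euclidean space, a hyperbolic space or an open hemisphere. The Beltrami map then turns its geodesics into straight lines. Hence the convex hulls of finite nets are approximating polytopes.

Call $p$ *isotropic* if all sectional curvatures at $p$ agree. By Schur's lemma, a connected open set of isotropic points has constant curvature. Call a unit vector $\nu\in T_pM$ *exceptional* if $R_v\nu\in\mathbb R\nu$ for all $v\perp\nu$. If all unit vectors are exceptional, each $R_v$ is scalar on $v^\perp$, and $p$ is isotropic. Thus, at a nonisotropic point, the exceptional vectors form a proper algebraic subset of the unit sphere. For every other $\nu$, relation (1) is a nontrivial linear condition on the inverse of the shape operator.

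Let $C$ be a convex body with a nonisotropic interior point $p$, and let $f$ have positive definite Hessian on $U$. Perturbing first the gradient and then the Hessian of $f$ at $p$, we obtain a compactly supported, arbitrarily $C^2$-small perturbation $\tilde f$ with $\tilde f(p)=f(p)$, whose level set through $p$ is smooth there and violates (1). The Hessian remains positive definite. By Theorem 3.1, the convex body

$$C'=\{x\in C:\ \tilde f(x)\le f(p)\}$$

is not a limit of polytopes. This proves (a).

Under the assumption of (b), nonisotropic points are dense. The interior of a convex body $C$ is dense in $C$, so $f(p)$ can be taken arbitrarily close to $\max_Cf$. By strict convexity, the points of $C$ where $f<\max_Cf$ are also dense in $C$. Hence $C'$ can be taken arbitrarily close to $C$. Since the limits of polytopes form a closed set, (b) follows. □

**Remark 3.3.** Suppose that $C$ is not a limit of polytopes. Then every sufficiently fine finite net in $C$ has a nonclosed convex hull. On a Hadamard manifold there is, moreover, an $\varepsilon>0$ such that for every polytope $C'$, some convex $1$-Lipschitz function $f$ satisfies $|\max_Cf-\max_{C'}f|\ge\varepsilon$. Indeed, one of $d_C$ and $d_{C'}$ does.

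**Example 3.4.** Let $\mathrm{Pos}_m(\mathbb R)$, $m\ge2$, be the symmetric Hadamard manifold of positive definite matrices, with $\langle V,W\rangle_X=\operatorname{tr}(X^{-1}VX^{-1}W)$. The function $\log\det$ is affine, that is, it has a parallel gradient. Let $E$ be the unit field in that direction. The Ricci curvature is negative in every direction other than $\pm E$.

Here no convex body with a smooth piece of boundary having positive principal curvatures is a limit of polytopes. In particular, no ball is.

Indeed, suppose that (1) holds on such a piece. The vector in (1) is orthogonal to $E$, so it vanishes wherever $\langle\nu,E\rangle\ne0$. Taking its product with $\nu$ shows that $\operatorname{Ric}(\nu,\nu)=0$ there. Hence $\langle\nu,E\rangle$ takes values in $\{0,\pm1\}$ and is locally constant. Differentiation gives $\kappa_i\langle e_i,E\rangle=0$. Thus $\nu=\pm E$ is parallel, contradicting $\kappa_i>0$.

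We now turn from limits of polytopes to the polytopes themselves.

**Theorem 3.5** (**Rigidity of polytopes with a unique global maximizer**)**.** *Let $C$ be a polytope in a symmetric Hadamard manifold $M$, and let $h:M\to\mathbb R$ be affine. Consider the problem*

$$\max h(x),\qquad\text{subject to }x\in C. \tag{7}$$

*If the solution set of (7) is flat, in particular if the solution is unique, then $C$ is a Euclidean polytope in a flat of $M$.*

*Proof.* We use induction on $\dim M$. The statement is trivial when $h$ is constant, which covers dimension zero. We may therefore assume that $E=\operatorname{grad}h$ has norm one. It commutes with every vector. Suppose that $C$ is not flat.

Let $\Sigma$ be the union of the finitely many flat faces of $C$. It is closed, and it contains the extreme points of $C$ and the solutions of (7). A flat face $F$ is a Euclidean polytope, and its faces are faces of $C$. Hence each point of $\Sigma$ lies in the relative interior $\operatorname{ri}F$ of a flat face. If $A_F$ is the flat spanned by $F$, then $C\cap A_F=F$. A face meeting $\operatorname{ri}F$ contains $F$.

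We say that $F$ is *orthogonal* to a normal $(y,\eta)$ if $y\in F$ and $\eta\perp T_yA_F$. This is automatic when $y\in\operatorname{ri}F$. By Lemma 2.3(a), the parallel extension of $\eta$ is then normal to $C$ at all points of $F$.

**Step 1. The smallest residual outside $\Sigma$.** For $x\in C$, let $\beta(x)$ be the point of $N_C(x)$ nearest to $E$, and put $\delta(x)=\|E-\beta(x)\|$. This is the residual in the optimality condition $E\in N_C(x)$ for (7).

If $v$ is the velocity of a segment through $x$, then $e^{tR_v}$ is nonexpansive, fixes $E$ and preserves $N_C(x)$. So it fixes $\beta(x)$, and

$$v\text{ commutes with }\beta(x)\text{ and is orthogonal to it.} \tag{8}$$

We claim that $\delta<1$ somewhere outside $\Sigma$. Given $x\in C$, let $x'$ be the last point of $C$ on the ray from $x$ in the direction $E$. For $t>0$, let $x_t$ be the point of $C$ nearest to $z_t=\exp_{x'}(tE)$. Since $d(x_t,x')^2+d(x_t,z_t)^2\le t^2$, we have $d(x_t,x')<t$, and so $h(x_t)<h(z_t)$. The normal vector $\exp_{x_t}^{-1}z_t$ thus has positive product with $E$, which gives $\delta(x_t)<1$.

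If the claim failed, all $x_t$ would lie in $\Sigma$, and so would $x'$. Then $C$ would be covered by the flats spanned by $E$ and the flat faces. This contradicts Lemma 2.4(b).

Thus $\mu=\inf_{C\setminus\Sigma}\delta<1$. The projection inequality gives

$$\|\eta-\beta(y)\|^2\le\|E-\eta\|^2-\mu^2\qquad\text{for }y\in C\setminus\Sigma,\ \eta\in N_C(y). \tag{9}$$

Call a normal $(x,\xi)$ *critical* if

$$\|E-\xi\|=\mu,\qquad\|\xi\|^2=1-\mu^2.$$

Then $\xi\ne0$ and $\xi\perp E-\xi$. Let $\mathcal B$ be the set of critical normals that are limits of normals based outside $\Sigma$. A minimizing sequence for $\mu$ shows that $\mathcal B\ne\emptyset$. We shall prove that $\mathcal B=\emptyset$.

For a critical normal, put $\Phi(x,\xi)=C\cap Z(x,\xi)$. By Lemma 2.3(a), $(y,\xi(y))$ is a critical normal for every $y\in\Phi(x,\xi)$. If also $y\notin\Sigma$, then $\xi(y)=\beta(y)$ by (9). By (8), all segments of $C$ through such a point $y$ lie in $\Phi(x,\xi)$. There is at least one such segment, so

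$$\text{every extreme point of }\Phi(x,\xi)\text{ lies in }\Sigma. \tag{10}$$

We say that a flat face $G$ *absorbs* the critical normal $(x,\xi)$ if the following hold:

- $G$ is orthogonal to $(x,\xi)$ and contains $\Phi(x,\xi)$;
- $G$ contains every flat face orthogonal to $(y,\xi(y))$ for some $y\in\Phi(x,\xi)$.

**Step 2. An absorbed normal does not belong to $\mathcal B$.** Let $G$ absorb $(x,\xi)$, and put $K=\{(y,\xi(y)):y\in\Phi(x,\xi)\}$. There is a compact neighborhood $W$ of $K$ in $TM$ such that, for normals $(y,\eta)\in W$,

$$\text{if }y\in\Sigma\text{ or }(y,\eta)\text{ is critical, then }y\in G. \tag{11}$$

To see this, suppose that normals $(y_j,\eta_j)$ with $y_j\notin G$ converge to a point of $K$. If $y_j\in\Sigma$, we may assume that all $y_j$ lie in the relative interior of one flat face. That face is orthogonal to the limit, so it lies in $G$, a contradiction. If the normals are critical, Lemma 2.4(a) and (10) give points $z_j\in\Phi(y_j,\eta_j)$ in $\Sigma\setminus G$. Commutation and orthogonality pass to limits, so a subsequence of $(z_j,\eta_j(z_j))$ converges to a point of $K$. This is the first case again.

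Put $A=A_G$ and $\rho=d_A$, and let $\pi$ be the nearest point map onto $A$. Identify each $T_yM$ with $T_xM$ by parallel transport, first along the geodesic to $\pi(y)$ and then within $A$. This identification is smooth and preserves $R$. Write $v=v^\top+v^\perp$ for the components tangent and normal to $T_xA$. Let $A_0\subset T_xA$ consist of the vectors commuting with $\xi$, and let $\Pi$ be the orthogonal projection of $T_xA$ with kernel $A_0$. Define

$$\zeta(y,\eta)=\big(\eta,\ \Pi\exp_x^{-1}\pi(y)\big).$$

Among pairs based in $C$, the equations $\rho=0$ and $\zeta=\zeta(x,\xi)$ describe exactly $K$.

Consider a normal $(y,\eta)\in W$ with $y\notin G$. By (11), $y\notin\Sigma$, so there is a segment through $y$, with unit velocity $v$. Translate $\eta$ along it, and denote derivatives at $y$ by primes. Put $\omega=(\rho^2)''+\rho^2>0$. We claim that, if $W$ is small enough,

$$\|\zeta'\|+\|\zeta''\|\le c\sqrt\omega. \tag{12}$$

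Here and below, $c$ denotes constants independent of $y,\eta,v$.

Along a geodesic contained in $A$ we have $\zeta'=(0,\Pi v)$ and $\zeta''=0$. By smoothness,

$$\|\zeta'\|+\|\zeta''\|\le c\big(\rho+\|v^\perp\|+\|\Pi v^\top\|\big).$$

To estimate the last term, consider the seminorms $[a]_\theta=(-\langle R_\theta a,a\rangle)^{1/2}$. For $a\in T_xA$, (S2) gives

$$[a]_\theta^2=\sum_j\alpha_j(a)^2\|\theta_j\|^2,$$

where $\theta_j$ is the component of $\theta$ in $V_j$. Hence $[a]_\xi\le2[a]_\theta$ for all $a\in T_xA$ when $\theta$ is close to $\xi$. By (9), this applies to $\theta=\beta(y)$ if $W$ is small. Since $[v]_{\beta(y)}=0$ by (8),

$$\|\Pi v^\top\|\le c\,[v^\top]_{\beta(y)}=c\,[v^\perp]_{\beta(y)}\le c\|v^\perp\|.$$

It remains to estimate $v^\perp$. The quadratic form $S=\operatorname{Hess}\rho^2$ is positive semidefinite and equals $2\|v^\perp\|^2$ at points of $A$. Thus $S(v^\perp)\ge\|v^\perp\|^2$ if $W$ is small. Also $S(v^\top)\le c\rho^2$, because it is a nonnegative smooth function of $y$ vanishing on $A$. The triangle inequality for $\sqrt S$ gives $\|v^\perp\|\le\sqrt{S(v)}+c\rho$. This proves (12).

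Let $\ell=\operatorname{diam}C$ and $\psi=1+8\ell^2+d(x,\cdot)^2$. We have $\psi''\ge2$ and $|\psi'|\le2\ell$. Convexity of $\rho$ gives $(\rho^2)''\ge2(\rho')^2$. Therefore

$$(\rho^2\psi)''\ge(1+8\ell^2)(\rho^2)''-8\ell\rho|\rho'|+2\rho^2\ge\omega. \tag{13}$$

Now suppose that normals $(x_k,\xi_k)$ with $x_k\notin\Sigma$ converge to $(x,\xi)$. With $c$ as in (12), fix $\Lambda$ such that

$$\Lambda>2c^2+2c\sqrt{\Lambda\max\nolimits_C\psi}.$$

For small $r>0$ and large $k$, maximize

$$\Psi=\Lambda\rho^2\psi-\|\zeta-\zeta(x_k,\xi_k)\|^2$$

over the compact set of normals $(y,\eta)$ satisfying

$$\rho(y)\le r,\qquad\|\eta\|=\|\xi_k\|,\qquad\|E-\eta\|=\|E-\xi_k\|.$$

The maximum is positive, since $\Psi(x_k,\xi_k)>0$. Thus a maximizer satisfies $\rho>0$ and $\|\zeta-\zeta(x_k,\xi_k)\|\le\rho\sqrt{\Lambda\psi}$. It therefore lies in $W$, provided $r$ is small and $k$ is large.

Translation along a segment through its base point preserves normality and the two equality constraints. By (12) and (13),

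$$\Psi''\ge\big(\Lambda-2c^2-2c\sqrt{\Lambda\psi}\big)\omega>0.$$

So the maximizer must satisfy $\rho=r$. Letting $k\to\infty$, we obtain a critical normal in $W$ with $\rho=r$. This contradicts (11).

**Step 3. Faces that do not commute with a critical normal.** Let $(x,\xi)$ be critical, and let $G$ be maximal under inclusion among the flat faces orthogonal to it. Regard $A=A_G$ as an affine space with direction space $TA$, and identify tangent spaces along $A$ by parallel transport. Let $N\subset(TA)^\perp$ be the common normal cone of $C$ at the points of $\operatorname{ri}G$. Define $A_0$ as in Step 2. We prove that

$$\text{if }A_0\ne TA,\text{ then }\xi\text{ is an interior point of }N\text{ in }(TA)^\perp. \tag{14}$$

Suppose that $A_0\neq TA$ and that $\xi$ is a boundary point. Let $p\in\operatorname{ri}G$. Normals close to $(p,\xi)$ and based in $\Sigma$ are based in $G$. Otherwise, as in the proof of (11), a flat face not contained in $G$ would be orthogonal to $(p,\xi)$. It would contain $G$, contrary to maximality.

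For $\eta\perp TA$, let $y_\eta$ be the point of $C$ nearest to $\exp_p\eta$. The normal $(y_\eta,\exp_{y_\eta}^{-1}\exp_p\eta)$ depends continuously on $\eta$, and equals $(p,\eta)$ for $\eta\in N$. If $\eta\notin N$, then $y_\eta\notin G$, because $p$ is the point of $A$ nearest to $\exp_p\eta$. Thus, for every boundary point $\eta$ of $N$ near $\xi$, the pair $(p,\eta)$ is a limit of normals based outside $\Sigma$. By (9), such points satisfy $\|E-\eta\|\ge\mu$. Taking $\eta=\xi$, we also get

$$(p,\xi)\in\mathcal B\qquad\text{for every }p\in\operatorname{ri}G. \tag{15}$$

By (8), $\beta(p)$ commutes with all of $TA$, so $\beta(p)\ne\xi$. Hence $\beta(p)$ lies in the open ball

$$O=\{\eta\perp TA:\ \|E-\eta\|<\mu\}.$$

The intersection of $O$ with a small ball about $\xi$ is convex and misses the boundary of $N$. It meets $N$ along the segment from $\xi$ to $\beta(p)$, so it lies in $N$.

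Let $y\in G$ and $z\in C$ satisfy $\exp_y^{-1}z\perp\xi$. Since $N\subset N_C(y)$, the point $\xi$ is a local maximizer of $\langle\exp_y^{-1}z,\cdot\rangle$ on the closure of $O$. The multiplier rule gives

$$\exp_y^{-1}z\in TA+\mathbb R_+u,\qquad\text{where }u=\xi-E. \tag{16}$$

Note that $u\perp\xi$ and $R_u=R_\xi$.

We next show that $\Phi(p,\xi)\subset G$ for all $p\in G$ outside countably many cosets of $A_0$. Put $\gamma_a(\tau)=\exp_a(\tau u)$ for $a\in A$. For each flat face $F$, consider the analytic set

$$X_F=\{(a,\tau)\in A\times(0,\infty):\ \gamma_a(\tau)\in A_F,\ \ E+\gamma_a'(\tau)\perp TA_F\}.$$

Let $(\dot a,\dot\tau)$ be the velocity of a smooth curve in $X_F$. Let $J$ be the Jacobi field along $\gamma_a$ with $J(0)=\dot a$ and $J'(0)=0$. Differentiating the two conditions shows that $J(\tau)+\dot\tau\gamma_a'(\tau)$ is tangent to $A_F$, while $J'(\tau)$ is normal to it. Since $J'\perp\gamma_a'$,

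$$0=\langle J(\tau),J'(\tau)\rangle=\int_0^\tau\big(\|J'\|^2-\langle R_{\gamma_a'}J,J\rangle\big).$$

The integrand is nonnegative, so it vanishes at zero. This means that $\dot a\in A_0$. An analytic set is a countable union of connected analytic submanifolds; see [4]. Consequently $X_F$ projects into countably many cosets of $A_0$.

Suppose that $\Phi(p,\xi)\not\subset G$. By Lemma 2.4(a) and (10), it contains a point $z\notin G$ lying in $\operatorname{ri}F$ for some flat face $F$. By (16), $\exp_p^{-1}z=a_0+\tau u$ with $a_0\in TA$ and $\tau>0$. This vector commutes with $\xi$, so $a_0\in A_0$. Thus $a_0$ and $u$ span a flat in $Z(p,\xi)$. With $a=p+a_0$, it follows that $z=\gamma_a(\tau)$ and $\xi(z)=E+\gamma_a'(\tau)$. Hence $(a,\tau)\in X_F$, and $p$ lies in one of the exceptional cosets.

These cosets are proper affine subspaces of $A$. Choose $p\in\operatorname{ri}G$ outside all of them, and outside every proper affine subspace of the form $A_F+A_0$, where $F$ is a face of $G$. Then $\Phi(p,\xi)\subset G\cap(p+A_0)$. We check that $G$ absorbs $(p,\xi)$.

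Let a flat face $F'$ be orthogonal to $(y,\xi)$, where $y\in\Phi(p,\xi)$. Let $F$ be the face of $G$ with $y\in\operatorname{ri}F$. Then $F\subset F'$, and $TA_F+A_0=TA$ by the choice of $p$. For $z\in F'$, (16) gives

$$\exp_y^{-1}z=w_1+w_2,\qquad w_1\in TA_F,\quad w_2\in A_0+\mathbb Ru.$$

Since $y\in\operatorname{ri}F$, the point $\exp_y(\varepsilon w_2)$ belongs to the Euclidean polytope $F'$ for small $\varepsilon>0$. It also belongs to $Z(p,\xi)$, hence to $\Phi(p,\xi)\subset G$. Thus $w_2\in TA$, and $z\in C\cap A=G$.

So $G$ absorbs $(p,\xi)$. Step 2 now contradicts (15), and (14) is proved.

**Step 4. Every critical normal is absorbed.** Let $(x,\xi)$ be critical, and put $\Phi=\Phi(x,\xi)$.

*First case.* Suppose that for some $y\in\Phi$, a flat face orthogonal to $(y,\xi(y))$ has a tangent vector not commuting with $\xi(y)$. Enlarge it to a maximal such face $G$. If $y'\in G$, $z\in C$ and $\exp_{y'}^{-1}z\perp\xi$, then by (14) the linear function $\langle\exp_{y'}^{-1}z,\cdot\rangle$ has an interior maximum on $N$. Hence $\exp_{y'}^{-1}z\in TA_G$, and $z\in G$. It follows that $G$ absorbs $(x,\xi)$. In particular, $x\in\Sigma$.

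*Second case.* Otherwise, every flat face orthogonal to some $(y,\xi(y))$, $y\in\Phi$, lies in $\Phi$. So all segments through points of $\Phi\cap\Sigma$ lie in $\Phi$. By Step 1, the same holds at points of $\Phi\setminus\Sigma$. Thus $\Phi$ is a face of $C$. It suffices to show that $\Phi$ is flat, for then it absorbs $(x,\xi)$.

Let $y$ maximize $h$ on $\Phi$, and suppose that $y\notin\Sigma$. Then $\beta(y)=\xi(y)$, and $y$ does not solve (7). We use the usual slope estimate for proximal points; compare [1, Theorem 3.1.6]. For $t>0$, let $y_t$ maximize $h-d(y,\cdot)^2/(2t)$ on $C$. Then $h(y_t)>h(y)$, and

$$E+t^{-1}\exp_{y_t}^{-1}y\in N_C(y_t).$$

Testing this normal against $y$, and $\beta(y)$ against $y_t$, gives

$$t^{-1}d(y,y_t)^2\le h(y_t)-h(y)\le\mu\,d(y,y_t).$$

Hence $\delta(y_t)\le d(y,y_t)/t\le\mu$, and $y_t\to y$ as $t\downarrow0$.

For small $t$ we have $y_t\notin\Sigma$. So $(y_t,\beta(y_t))$ is critical and falls under the second case, and $\Phi(y_t,\beta(y_t))$ is a face. Since there are finitely many faces, one of these contains $y$. For that $t$, the translate of $\beta(y_t)$ to $y$ is critical, and equals $\beta(y)=\xi(y)$ by (9). By (S3), $y_t\in\Phi$, which contradicts the choice of $y$.

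Thus the maximizers of $h$ on $\Phi$ lie in $\Sigma$. They form a flat set by Lemma 2.4(b). The induction hypothesis, applied to the polytope $\Phi$ in $Z(x,\xi)$, shows that $\Phi$ is flat.

Steps 2 and 4 give $\mathcal B=\emptyset$, contradicting Step 1. Hence $C$ is flat. □

**Corollary 3.6** (**Necessary and sufficient condition for a closed convex hull**)**.** *Let $X_1,\dots,X_k\in\mathrm{Pos}_m(\mathbb R)$, and assume that the largest or the smallest of their determinants occurs only once. The following are equivalent.*

*(a) The geodesic convex hull of $X_1,\dots,X_k$ is closed.*

*(b) Its closure has finitely many extreme points.*

*(c) There is an invertible matrix $T$ such that all $TX_iT^{T}$ are diagonal.*

*Proof.* The hull is bounded, and it is obtained by repeatedly joining points by geodesics. Each of its points other than the $X_i$ is therefore an inner point of a segment. Thus (a) implies (b).

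Assume (b). Choose $h=\pm\log\det$ and the numbering so that $h(X_1)>h(X_i)$ for $i>1$. For small $\varepsilon>0$, the convex function $h+\varepsilon d(X_1,\cdot)$ is at most $h(X_1)$ at every $X_i$, and hence on the closed hull. So $X_1$ is the unique maximizer of $h$ there. By Theorem 3.5, the hull is flat. The maximal flats of $\mathrm{Pos}_m(\mathbb R)$ are the images of the positive diagonal matrices under congruences, which gives (c).

Under (c), the hull is a Euclidean polytope in a flat, so (a) holds. □

**Example 3.7.** Corollary 3.6 applies to any three matrices whose determinants are not all equal. For instance, the geodesic convex hull of

$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad\begin{bmatrix}1&2\\2&5\end{bmatrix}$$

is not closed, because the first matrix is the identity and the other two do not commute.

The assumption on determinants cannot be dropped. The set $\{\det=1\}\subset\mathrm{Pos}_2(\mathbb R)$ used in [10, Example 3.2] is a totally geodesic hyperbolic plane, so all its finite subsets have closed hulls.

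Nor can nonpositive curvature be dropped from Theorem 3.5. Let $\Delta$ be an octant of the unit sphere $\mathbb S^2$, and let $o$ be one of its vertices. The convex set

$$\{(x,t)\in\Delta\times\mathbb R:\ d(o,x)\le t\le\pi/2\}$$

has four extreme points, and the affine function $-t$ has a unique maximizer on it. However, it does not lie in a flat of $\mathbb S^2\times\mathbb R$.
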